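# A short proof of the convergence rate of nonconvex penalized wavelet regression for irregularly spaced data

Claude

*Autonomous unpublished manuscript*

**Abstract** Amato, Antoniadis, De Feis and Gijbels (2022, Proposition 1) state that wavelet regression on an irregular design, with a capped-$\ell_1$, SCAD or MCP penalty on $K$ coefficients, attains the rate $(\log K/n)^{2s/(2s+1)}$ over a Besov ball $B^s_{d,q}(M)$. We give a short, self-contained proof. When the small estimated coefficients are rounded at random, the penalty pays for both the number of surviving terms and the variance of the rounding. This reduces the problem to a union bound over supports, with no compatibility constant and no eigenvalue estimate. The printed statement needs three corrections, concerning the tuning parameter, the radius of the $\ell_1$ constraint and, for $d<2$, the size of $K$. We show that it is false without each of them.

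**Keywords** Wavelets · Nonparametric regression · Nonconvex penalties · Besov spaces · Randomized rounding

## 1 Introduction

Wavelet methods are a standard tool for recovering a function $f^0$ of inhomogeneous smoothness on $[0,1]$ from observations

$$y_i=f^0(x_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here the noise is independent of the design and sub-Gaussian: for some $\sigma>0$,

$$\mathbb E\exp\langle\mathbf u,\boldsymbol\epsilon\rangle\le\exp(\sigma^2\|\mathbf u\|_2^2/2)\qquad\text{for all }\mathbf u\in\mathbb R^n. \tag{1.2}$$

This covers i.i.d. mean zero sub-Gaussian errors. An estimate $\hat{\mathbf f}$ of the centered signal vector $\mathbf f^0$ is judged by its loss

$$R_n(\hat{\mathbf f},\mathbf f^0)=n^{-1}\|\hat{\mathbf f}-\mathbf f^0\|_2^2 .$$

For equispaced samples of dyadic size, wavelet thresholding is nearly minimax over Besov balls (Donoho et al. 1995). Cai and Brown (1998) treated nonequispaced samples, and Antoniadis and Fan (2001) approached them by penalized least squares. Haris et al. (2018) stated the rate $(\log K/n)^{2s/(2s+1)}$, up to an interpolation error, for a Lasso estimator on an interpolated wavelet basis.

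Amato et al. (2022) state the same rate for three nonconvex penalties. They treat the problem as a Lasso, quote an oracle inequality of van de Geer (2014), and bound its compatibility constant through the smallest eigenvalue of the Gram matrix. That argument is incomplete. The criterion is not convex in general, and the eigenvalue, which vanishes for $K>n$, is not estimated.

The closest route that avoids eigenvalues is the theory of global minimizers under concave penalties, due to Zhang and Zhang (2012) and She (2016). In particular, Theorem 4 of She (2016) is an oracle inequality with no incoherence condition on the design. Our Lemma 1 is a high-probability version of it, and we claim no novelty for the inequality itself. She's proof compares the penalty with the hard-thresholding penalty, shows that an auxiliary nonconvex problem has a global solution at which this penalty equals the $\ell_0$ penalty, and then bounds the resulting supremum (his Lemmas 4–6).

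We replace that reduction by the computation of one mean and one variance. The whole proof then uses only elementary inequalities and the moment generating functions of the normal, chi-squared and binomial laws. No oracle inequality or approximation theorem is quoted.

The devices have known sources. Random sparsification is due to Maurey (see Pisier 1981), and Barron et al. (2008) used it to obtain risk bounds for $\ell_1$ penalties. The union bound over supports is standard in model selection (Birgé and Massart 2001). Our treatment of the squared norm of the noise follows Hsu et al. (2012). The level-by-level choice of coefficients is that of Birgé and Massart (2000); see Baraud (2002) for model selection over Besov balls with a random design.

Section 2 fixes the notation for wavelets and the design. Section 3 states the result and explains the corrections to the published statement. Section 4 concludes, and the proof is in the Appendix.

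## 2 The wavelet regression framework

### 2.1 Background on wavelets

Like Amato et al. (2022), we use the periodized orthonormal basis $\{1\}\cup\{\psi_{jk}:j\ge0,\ 0\le k<2^j\}$ of $L^2[0,1]$ generated by a bounded, compactly supported mother wavelet $\psi$. A *dyadic interval* is an interval $[k2^{-j},(k+1)2^{-j}]\subset[0,1]$. Boundedness and compact support give a constant $A$ such that

$$\sum_k|\psi_{jk}(x)|\le A2^{j/2}, \tag{2.1}$$

and such that each $\psi_{jk}$ vanishes outside at most $A$ dyadic intervals of length $2^{-j}$.

Write $f^0=\alpha+\sum_{j,k}\beta_{jk}\psi_{jk}$ and $\boldsymbol\beta_j=(\beta_{jk})_k$. We also use the single index $\ell=2^j+k$. For $1\le d,q\le\infty$, the ball $B^s_{d,q}(M)$ is defined by

$$|\alpha|+\Big\|\big(2^{j(s+1/2-1/d)}\|\boldsymbol\beta_j\|_d\big)_{j\ge0}\Big\|_q\le M. \tag{2.2}$$

Regularity of $\psi$ of order $r>\max\{1,s\}$ identifies (2.2) with the usual periodic Besov norm, up to equivalence. It plays no other role. Put

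$$s'=s-(1/d-1/2)_+,$$

so that $s'=s$ when $d\ge2$. Point evaluation is bounded on the ball when

$$s>1/d,\qquad\text{or}\qquad s=1/d\ \text{ and }\ q=1. \tag{2.3}$$

The series then converges uniformly by (2.1), and $f^0$ denotes its sum. If only $s'>0$ is assumed, it converges in $L^2$ and $f^0$ is defined almost everywhere.

### 2.2 The sampling design

The points $x_i$ are drawn independently from a density on $[0,1]$ bounded above by $b$, and are then regarded as fixed. This includes the continuous densities of Amato et al. (2022). Their lower bound on the density will not be needed.

Let $P_n$ be the empirical measure of the points. We call the design *regular* if

$$P_n(I)\le10\,b\max\{|I|,(\log n)/n\}\qquad\text{for every dyadic interval }I. \tag{2.4}$$

## 3 The general design case

### 3.1 The nonconvex penalized estimator

Let $H$ be the orthogonal projection of $\mathbb R^n$ that subtracts the mean. For a function $g$, write $g(\mathbf x)=(g(x_i))_{i\le n}$. The centered signal is $\mathbf f^0=Hf^0(\mathbf x)$. The $n\times K$ design matrix $\mathbf W$ has centered, normalized columns

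$$\mathbf W_\ell=H\psi_\ell(\mathbf x)/a_\ell,\qquad a_\ell=\|H\psi_\ell(\mathbf x)\|_2,\qquad \ell=1,\dots,K,$$

with $\mathbf W_\ell=0$ if $a_\ell=0$. The true coefficients in this normalization are $\gamma^0_\ell=a_\ell\beta_\ell$. (If centering is instead taken to mean $\int f^0=0$, with uncentered columns, the proof holds with $H$ the identity.)

The estimator is $\hat{\mathbf f}=\mathbf W\hat{\boldsymbol\gamma}$, where

$$\hat{\boldsymbol\gamma}\in\arg\min_{\boldsymbol\gamma\in\Gamma}L(\boldsymbol\gamma),\qquad L(\boldsymbol\gamma)=\tfrac12\|\mathbf Y-\mathbf W\boldsymbol\gamma\|_2^2+\sum_{\ell=1}^K\rho_{\lambda,\tau}(\gamma_\ell). \tag{3.1}$$

The set $\Gamma$ is either $\mathbb R^K$ or an $\ell_1$ ball about the origin, possibly weighted, that contains $\boldsymbol\gamma^0$. Of the penalty we require only

$$\tfrac12\min\{\lambda|t|,\lambda^2\}\le\rho_{\lambda,\tau}(t)\le\tau\lambda^2\,\mathbf 1\{t\ne0\}. \tag{3.2}$$

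The capped-$\ell_1$ ($\tau>1/2$), SCAD ($\tau>2$) and MCP ($\tau>1$) penalties in Table 1 of Amato et al. (2022) all satisfy (3.2). They are nondecreasing in $|t|$, and their relevant values are as follows.

| Penalty | Value for $\lvert t\rvert\le\lambda$ | Maximum |
|---|---|---|
| capped-$\ell_1$ | $\min\{\lambda\lvert t\rvert,\tau\lambda^2\}$ | $\tau\lambda^2$ |
| SCAD | $\lambda\lvert t\rvert$ | $(\tau+1)\lambda^2/2$ |
| MCP | $\lambda\lvert t\rvert-t^2/(2\tau)$ | $\tau\lambda^2/2$ |

Those authors rewrite the criterion as $\bar L+\lambda\|\cdot\|_1$. Read literally, their definition of $\bar L$ counts the penalty twice. That reading also satisfies (3.2), with $2\tau$ in place of $\tau$.

Throughout, $C$ denotes a constant that depends only on $s,d,M,\psi,\tau,\sigma$ and $b$.

**Proposition 1** *Let $f^0\in B^s_{d,q}(M)$ with $s'>0$. Let $n\ge3$, $K\ge2$, $\eta>0$ and*

$$\lambda\ge8\sigma\sqrt{\eta^2+2\log K}. \tag{3.3}$$

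*(a) Assume (2.3). For every regular design, with probability at least $1-e^{-\eta^2/2}$ over the noise, every solution of (3.1) satisfies*

$$R_n(\hat{\mathbf f},\mathbf f^0)\le C\Big\{\Big(\frac{\lambda^2}{n}\Big)^{\frac{2s}{2s+1}}+K^{-2s'}\Big\}. \tag{3.4}$$

*The design is regular with probability at least $1-2n^{-2}$, and hence almost surely for all large $n$.*

*(b) Without (2.3), for any $\delta\in(0,1)$, the same conclusion holds with $C/\delta$ in place of $C$ for all designs outside a set of probability at most $\delta$. This set may depend on $f^0$, $K$ and $\lambda$.*

*In particular, if $\lambda=\mathcal O(\sqrt{\log K})$ and, for some $c>0$,*

$$K\ge c\,n^{\frac1{2s+1}}\ \text{ when }d\ge2,\qquad K\ge c\,n^{\frac{s}{s'(2s+1)}}\ \text{ when }d<2, \tag{3.5}$$

*then the bound is $\mathcal O\big((\log K/n)^{2s/(2s+1)}\big)$.*

There is no upper limit on $K$, which may exceed $n$. Part (a) is the fixed-design setting of Amato et al. (2022), who intend their smoothness condition to make point evaluation meaningful. Their printed condition $s+1/d-1/2>0$ does not ensure this, so we add part (b). Taking $\delta=e^{-\eta^2/2}$ there gives probability at least $1-2e^{-\eta^2/2}$ over the design and noise together.

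### 3.2 Comparison with the published statement

The published proposition assumes only a lower bound on $\lambda$, takes $\Gamma=\{\|\boldsymbol\gamma\|_1\le M\}$, and allows $K\asymp n^{1/(2s+1)}$ for every $d$. Each of these needs a correction. The following remarks are not used in the proof.

**Remark 1** *The bound must depend on $\lambda$.* Suppose $\lambda>2\|\mathbf Y\|_2$ and $\boldsymbol\gamma\neq0$. If some $|\gamma_\ell|\ge\lambda$, then $L(\boldsymbol\gamma)\ge\lambda^2/2>L(0)$. Otherwise $L(\boldsymbol\gamma)-L(0)\ge(\lambda/2-\|\mathbf Y\|_2)\|\boldsymbol\gamma\|_1>0$. Hence $\hat{\mathbf f}=0$. The published rate therefore has to be read with $\lambda$ of the order of its lower bound.

**Remark 2** *The radius cannot be the constant $M$.* With normalized columns, $\|\boldsymbol\gamma\|_1\le M$ forces $n^{-1}\|\hat{\mathbf f}\|_2^2\le M^2/n$. The loss then tends to the variance of $f^0(x_1)$. Amato et al. introduce the constraint on the ground that the true coefficient vector satisfies it, and that is exactly what we assume.

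**Remark 3** *For $d<2$ the term $K^{-2s'}$ is unavoidable.* We use Theorem 1 of Cohen et al. (2013). If $N$ functions are orthonormal for the design law $\nu$, and the sum of their squares is at most $\Lambda$, then with probability at least $1-2Ne^{-n/(10\Lambda)}$ every $g$ in their span satisfies $\|g\|_{L^2(P_n)}^2\ge\frac12\|g\|_{L^2(\nu)}^2$.

Take the uniform design, $d<2$ and any $s>0$. Choose $J$ with $K<2^J\le2K$, and let $f^0=M2^{-Js'}\psi_{J0}$, which lies in $B^s_{d,q}(M)$. The functions $1,\psi_1,\dots,\psi_K,\psi_{J0}$ are orthonormal, with $\Lambda=\mathcal O(K)$ by (2.1). If $K\log K=o(n)$, it follows that with probability tending to one

$$\inf_{\boldsymbol\gamma\in\mathbb R^K}n^{-1}\|\mathbf W\boldsymbol\gamma-\mathbf f^0\|_2^2\ge\tfrac12M^22^{-2Js'}\asymp K^{-2s'}.$$

Since $s'<s$, this exceeds the published rate by a power of $n$ when $K\asymp n^{1/(2s+1)}$.

The failure also occurs for a function that does not depend on $n$. For small $c>0$, the function $f^0=c\sum_j2^{-7j/4}\psi_{j0}$ lies in $B^2_{1,q}(M)$. Its tail over $j\ge J$, normalized in $L^2$, is $\mathcal O(\sqrt K)$ uniformly, so it can replace $\psi_{J0}$ above. For $K\asymp n^{1/5}$ the loss is at least of order $n^{-7/10}$, whereas the published rate is $(\log n/n)^{4/5}$.

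## 4 Conclusions and discussion

With $\lambda$ and the constraint read as in Remarks 1 and 2, the rate of Amato et al. (2022) holds with their truncation level for all $d\ge2$. For $d<2$ that level is too small, and the rate holds under (3.5).

The proof uses the penalty only through (3.2). The design enters only the approximation step, where it is enough that the points do not cluster. Like the published proposition, the result concerns global minimizers. It makes no claim about an arbitrary stationary point returned by a descent algorithm.

## Appendix: Technical proofs

Write $\|\mathbf v\|_0$ for the number of nonzero entries of $\mathbf v$. The first lemma does not involve wavelets.

**Lemma 1** *Let $\mathbf W$ be any matrix with $K\ge2$ columns of norm at most one, and let $\mathbf Y=\mathbf f^0+\boldsymbol\epsilon$. Assume (1.2), (3.2) and (3.3). With probability at least $1-e^{-\eta^2/2}$, every solution of (3.1) satisfies*

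$$\|\mathbf W\hat{\boldsymbol\gamma}-\mathbf f^0\|_2^2\le3\|\mathbf W\boldsymbol\gamma-\mathbf f^0\|_2^2+(4\tau+1)\lambda^2\|\boldsymbol\gamma\|_0\qquad\text{for all }\boldsymbol\gamma\in\Gamma.$$

**Proof** *Union bound.* For $T\subset\{1,\dots,K\}$, let $\Pi_T$ be the orthogonal projection onto the span of the columns indexed by $T$. Let $\mathbf z$ be a standard normal vector independent of $\boldsymbol\epsilon$. Integrating first over $\mathbf z$ gives the equality below, and integrating first over $\boldsymbol\epsilon$ gives the inequality that follows it:

$$\mathbb E\,e^{\|\Pi_T\boldsymbol\epsilon\|_2^2/(4\sigma^2)}=\mathbb E\,e^{\langle\Pi_T\mathbf z,\boldsymbol\epsilon\rangle/(\sqrt2\sigma)}\le\mathbb E\,e^{\|\Pi_T\mathbf z\|_2^2/4}\le2^{|T|/2}.$$

By Markov's inequality and (3.3), the probability that $\|\Pi_T\boldsymbol\epsilon\|_2^2>\lambda^2|T|/8$ for some $T$ is at most

$$\sum_{k\ge1}\big(\sqrt2\,Ke^{-\lambda^2/(32\sigma^2)}\big)^k\le\sum_{k\ge1}\big(\tfrac12e^{-\eta^2/2}\big)^k\le e^{-\eta^2/2}.$$

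Fix $\boldsymbol\epsilon$ outside this event. Since $xy\le x^2/8+2y^2$, every $\mathbf v\in\mathbb R^K$, with support $T$, satisfies

$$\langle\boldsymbol\epsilon,\mathbf W\mathbf v\rangle\le\|\mathbf W\mathbf v\|_2\|\Pi_T\boldsymbol\epsilon\|_2\le\tfrac18\|\mathbf W\mathbf v\|_2^2+\tfrac14\lambda^2\|\mathbf v\|_0. \tag{A.1}$$

*Rounding.* Put $D=\sum_\ell\min\{1,|\hat\gamma_\ell|/\lambda\}$. Define a random vector $\mathbf U$ with independent entries as follows. If $|\hat\gamma_\ell|\ge\lambda$, set $U_\ell=\hat\gamma_\ell$. Otherwise set $U_\ell=\lambda\operatorname{sgn}(\hat\gamma_\ell)$ with probability $|\hat\gamma_\ell|/\lambda$, and $U_\ell=0$ with the remaining probability. Averaging over $\mathbf U$ alone,

$$\mathbb E\mathbf U=\hat{\boldsymbol\gamma},\qquad\mathbb E\|\mathbf U\|_0=D,\qquad\mathbb E\|\mathbf W(\mathbf U-\hat{\boldsymbol\gamma})\|_2^2=\sum_\ell\|\mathbf W_\ell\|_2^2\operatorname{Var}U_\ell\le\lambda^2D.$$

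Apply (A.1) to $\mathbf v=\mathbf U-\boldsymbol\gamma$ and take this average:

$$\langle\boldsymbol\epsilon,\mathbf W(\hat{\boldsymbol\gamma}-\boldsymbol\gamma)\rangle\le\tfrac18\|\mathbf W(\hat{\boldsymbol\gamma}-\boldsymbol\gamma)\|_2^2+\tfrac38\lambda^2D+\tfrac14\lambda^2\|\boldsymbol\gamma\|_0. \tag{A.2}$$

*Comparison.* Let $\hat E=\|\mathbf W\hat{\boldsymbol\gamma}-\mathbf f^0\|_2^2$ and $E=\|\mathbf W\boldsymbol\gamma-\mathbf f^0\|_2^2$. Expanding $L(\hat{\boldsymbol\gamma})\le L(\boldsymbol\gamma)$ and using (3.2) gives

$$\tfrac12\hat E+\tfrac12\lambda^2D\le\tfrac12E+\tau\lambda^2\|\boldsymbol\gamma\|_0+\langle\boldsymbol\epsilon,\mathbf W(\hat{\boldsymbol\gamma}-\boldsymbol\gamma)\rangle.$$

Insert (A.2) and use $\|\mathbf W(\hat{\boldsymbol\gamma}-\boldsymbol\gamma)\|_2^2\le2\hat E+2E$. The left side absorbs the term in $D$, leaving $\frac14\hat E\le\frac34E+(\tau+\frac14)\lambda^2\|\boldsymbol\gamma\|_0$. ∎

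The second lemma supplies a sparse vector to compare with. For a set $S$ of indices, put $f_S=\alpha+\sum_{\ell\in S}\beta_\ell\psi_\ell$.

**Lemma 2** *Let $f^0\in B^s_{d,q}(M)$ with $s'>0$. Let $h\ge0$, and let $\nu$ be a probability measure on $[0,1]$ with $\nu(I)\le10b\max\{|I|,h\}$ for every dyadic interval $I$. Assume either (2.3), or that $h=0$ and $\nu$ has a bounded density. For every real $m>0$ there is a set $S\subset\{1,\dots,K\}$ with $|S|\le3m$ and*

$$\|f^0-f_S\|_{L^2(\nu)}\le C\,(m^{-s}+K^{-s'}+h^{s'}).$$

**Proof** Let $p=\max\{2,d\}$, so that $s-s'=1/d-1/p$. For $p<\infty$, Hölder's inequality and (2.1) give

$$\Big|\sum_ku_k\psi_{jk}\Big|^p\le(A2^{j/2})^{p-1}\sum_k|u_k|^p|\psi_{jk}|.$$

The size and support of $\psi_{jk}$ give $\int|\psi_{jk}|\,d\nu\le C2^{j/2}\max\{2^{-j},h\}$. The $L^2(\nu)$ norm is at most the $L^p(\nu)$ norm, so

$$\Big\|\sum_ku_k\psi_{jk}\Big\|_{L^2(\nu)}\le C\,2^{j/2}\max\{2^{-j},h\}^{1/p}\|\mathbf u\|_p. \tag{A.3}$$

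For $p=\infty$ this is immediate from (2.1).

To define $S$, discard all levels with $2^{j+1}>K$. Among the others, keep in full those with $2^{j+1}\le m$. Number the remaining levels $t=1,2,\dots$ in increasing order, so that $2^j>2^{t-2}m$. At the level numbered $t$, keep the $\lfloor m/t^2\rfloor$ coefficients of largest modulus, or all of them if there are fewer. Then $|S|\le m+m\sum_tt^{-2}\le3m$.

Let $\mathbf u_j$ be the vector of coefficients discarded at level $j$. We always have $\|\mathbf u_j\|_p\le\|\boldsymbol\beta_j\|_d$. At the level numbered $t$, more than $m/t^2$ coefficients are at least as large as any discarded one, so $\|\mathbf u_j\|_\infty\le(t^2/m)^{1/d}\|\boldsymbol\beta_j\|_d$. Reading $d/p$ as $1$ when $d=\infty$, we obtain

$$\|\mathbf u_j\|_p\le\|\mathbf u_j\|_\infty^{1-d/p}\|\boldsymbol\beta_j\|_d^{d/p}\le(t^2/m)^{s-s'}\|\boldsymbol\beta_j\|_d.$$

The wavelet series converges in $L^2(\nu)$ under either hypothesis, so it suffices to sum (A.3) over $j$ with $\mathbf u=\mathbf u_j$. Levels with $2^{-j}<h$ occur only under (2.3). By (2.2) they contribute at most

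$$Ch^{1/p}\sum_{2^{-j}<h}2^{j/2}\|\boldsymbol\beta_j\|_d\le Ch^{1/p+s-1/d}=Ch^{s'}.$$

Since $2^{j(1/2-1/p)}\|\boldsymbol\beta_j\|_d\le M2^{-js'}$, the other levels contribute at most

$$C\sum_{2^{j+1}>K}2^{-js'}+C\sum_{t\ge1}(2^{t-2}m)^{-s'}(t^2/m)^{s-s'}\le C\,(K^{-s'}+m^{-s}).\qquad∎$$

**Proof of Proposition 1** The columns of $\mathbf W$ are orthogonal to constants, so shifting $\mathbf Y$ by a constant vector does not change the minimizers. We may thus assume $\mathbf Y=\mathbf f^0+\boldsymbol\epsilon$. Set $m=(n/\lambda^2)^{1/(2s+1)}$, so that

$$\lambda^2m/n=m^{-2s}=(\lambda^2/n)^{2s/(2s+1)}.$$

Given $S\subset\{1,\dots,K\}$ with $|S|\le3m$, let $\boldsymbol\gamma$ equal $\boldsymbol\gamma^0$ on $S$ and zero elsewhere. Then $\boldsymbol\gamma\in\Gamma$ and $\mathbf W\boldsymbol\gamma=Hf_S(\mathbf x)$. As $H$ is a contraction, on the event of Lemma 1 we have

$$R_n(\hat{\mathbf f},\mathbf f^0)\le3\|f^0-f_S\|_{L^2(P_n)}^2+3(4\tau+1)m^{-2s}. \tag{A.4}$$

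(a) Take $S$ from Lemma 2 with $\nu=P_n$ and $h=(\log n)/n$. Under (2.3), either $s'=s$ or $s'\ge1/2$. In both cases $s'>s/(2s+1)$. Since $\lambda\ge\sigma$, this gives $h^{s'}\le Cn^{-s/(2s+1)}\le Cm^{-s}$, and (3.4) follows from (A.4).

It remains to check that the design is likely to be regular. If $|I|\ge h$, the binomial count $N=nP_n(I)$ satisfies $\mathbb Ee^N\le e^{2nb|I|}$. As $b\ge1$,

$$\mathbb P(N>5nb|I|)\le e^{-3nb|I|}\le n^{-3}.$$

There are at most $2n$ dyadic intervals of length at least $h$, and every shorter one lies in one whose length is in $[h,2h)$. So (2.4) fails with probability at most $2n^{-2}$. The Borel–Cantelli lemma gives the almost sure assertion.

(b) Take $S$ from Lemma 2 with $\nu$ the design law and $h=0$. This set is not random, so

$$\mathbb E\|f^0-f_S\|_{L^2(P_n)}^2=\|f^0-f_S\|_{L^2(\nu)}^2\le C\,(m^{-2s}+K^{-2s'}).$$

Markov's inequality and (A.4) give the claim.

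Finally, (3.5) implies $K^{-2s'}=\mathcal O(n^{-2s/(2s+1)})$, which yields the stated rate. ∎
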